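# The Exact Redundancy of Progressive Compression of Unit Norm Vectors in the High Distortion Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client in distributed learning may not know how much of its message will reach the server. We therefore ask for one encoding of a worst-case unit vector whose every prefix is a near-optimal compressor. In the high distortion regime we determine exactly which second-order terms are attainable. For messages of $B$ bits, the least uniform excess over the covering bound is asymptotically $3.950\,B^{1/3}$ bits for deterministic compressors. It is $2.278\,B^{1/3}$ bits for randomized compressors, whether or not they must be unbiased. The second constant is given by a zero of the Airy function. If only $L\ll B^{1/3}$ equally spaced prefixes are decoded, the excess is asymptotically $\frac L2\log_2(B/L^3)$ bits, provided this dominates the logarithm of the dimension. The lower bounds hold for arbitrary codes, and the matching schemes use no shared randomness.

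## I. Introduction

Clients in federated learning compress their gradients before sending them. The norm can be sent separately, so the basic task is to compress a unit vector $x\in\mathbb R^d$. Two guarantees are standard.

**Definition 1 (Unbiased $\omega$-compressor).** For every unit $x$, $\mathbb E\mathcal Q(x)=x$ and $\mathbb E\|\mathcal Q(x)-x\|^2\le\omega-1$.

**Definition 2 (Biased $\delta$-compressor).** For every unit $x$, $\mathbb E\|\mathcal Q(x)-x\|^2\le1-\delta$. The map $\mathcal Q$ may be randomized or deterministic.

Zhu, Ghosh and Mazumdar [1] showed that a random Gaussian codebook attains the optimal order of $d\delta$ bits. The corresponding order for unbiased compressors is $d/\omega$ [2], [3]. For one prescribed $\delta$ the optimum is known more precisely: it is $\frac d2\log_2\frac1{1-\delta}+O(\log d)$ bits [4], [5].

These results use a different codebook for each distortion level, and they give no guarantee for a truncated message. We strengthen them so that one message serves all levels at once, and we find the exact price.

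**Definition 3 (Progressive code).** The encoder maps $x$ to a string of $B$ bits, possibly using private randomness. The decoder assigns a vector to every string of length at most $B$. Let $\mathcal Q_b(x)$ be the vector assigned to the first $b$ bits. The code has *redundancy at most $\rho$ at length $b$* if $\mathcal Q_b$ is a $\delta$-compressor for the $\delta$ defined by

$$b\ln2=\frac d2\ln\frac1{1-\delta}+\rho. \tag{1}$$

For an *unbiased* code, $\mathcal Q_b$ must instead be an unbiased $(1/\delta)$-compressor. Nothing is required when $\delta\le0$.

**Range of parameters.** Throughout, $d\to\infty$ and $B=o(d)$. Redundancy is measured in nats. Put

$$k=2B\ln2,\qquad N=k^{1/3},$$

so that $k\approx d\delta$ at full length. Theorems 1–3 and Corollary 1 also assume $N/\ln d\to\infty$. For continuous $f:[0,1]\to[0,\infty)$, a code has *profile $f$* if its redundancy is at most $Nf(b/B)$ at every length $b\le B$.

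### A. Our contributions

Call $f$ *$\kappa$-feasible* if some measurable $w$, bounded below by a positive constant, satisfies

$$w(t)+\kappa\int_0^t\frac{du}{w(u)^2}\le f(t)\qquad(0\le t\le1). \tag{2}$$

Let $-a=-2.33810\ldots$ be the largest zero of the Airy function, and set

$$\kappa_{\rm det}=\frac{\pi^2}2,\qquad \kappa_{\rm ran}=\frac{2a^3}{27}.$$

*a) The exact second-order region.* Up to an arbitrarily small additive constant, a profile is attainable exactly when it is $\kappa$-feasible (Theorems 1 and 2). Here $\kappa=\kappa_{\rm det}$ for deterministic codes and $\kappa=\kappa_{\rm ran}$ for randomized codes. Private randomness therefore scales the whole region by $0.5768$, although it saves nothing at a single distortion level.

*b) Unbiasedness at no further cost.* The randomized region is also attained by codes that are exactly unbiased (Theorem 3).

*c) Few distortion levels.* With $L=o(N)$ equally spaced decoding lengths, all three classes have the same optimal redundancy, asymptotically $\frac L2\ln(k/L^3)$, provided this dominates $\ln d$ (Theorem 4).

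**Table I.** Optimal redundancy in bits, to leading order. Each entry is both a lower and an upper bound.

| Compressor | Same bound at all lengths | Bound $cb^{1/3}+o(B^{1/3})$ at length $b$ | $L$ lengths (Theorem 4) |
|---|---|---|---|
| Biased, deterministic | $3.950\,B^{1/3}$ | $7.465\,b^{1/3}$ | $\frac L2\log_2(B/L^3)$ |
| Biased, randomized | $2.278\,B^{1/3}$ | $4.305\,b^{1/3}$ | $\frac L2\log_2(B/L^3)$ |
| Unbiased | $2.278\,B^{1/3}$ | $4.305\,b^{1/3}$ | $\frac L2\log_2(B/L^3)$ |

## II. Related Work

### A. Covering codes and gradient compression

The single-level estimates of [4], [5] rest on sphere coverings; see [6], [7]. Proposition 1 of [1] has a different leading constant from (1), because its covering argument uses radius $1-\delta$ in place of $\sqrt{1-\delta}$. The order is unaffected.

At a single level, the three classes need exactly the same number of bits:

- An unbiased $(1/\delta)$-compressor multiplied by $\delta$ is a $\delta$-compressor.
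- Nearest-codeword encoding makes any $\delta$-compressor deterministic.
- If $\|x-c\|^2\le1-\delta$, then $\langle x,c/\|c\|\rangle\ge\sqrt\delta$. Hence the vectors $c/(\sqrt\delta\|c\|)$ have a convex hull containing the unit ball, and sampling as in [2] gives an unbiased $(1/\delta)$-compressor.

### B. Successive refinement

Gaussian sources are successively refinable to first order [8]. Second-order results for a fixed number of layers appear in [9], [10], and [9] also constructs codes with a growing number of layers. The closest scheme is that of No and Weissman [11]. For memoryless sources at constant rate, it approaches the distortion-rate curve at all stages with gap $O(\log\log d/\log d)$. In our setting, stacking single-level codes in layers of about $\sqrt{B\log d}$ bits gives redundancy $O(\sqrt{B\log d})$.

### C. Tree codes and branching random walks

Random tree codes go back to Jelinek [12], and Merhav [13] related them to directed polymers. Our encoder is a likelihood encoder in the sense of [14].

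The two deterministic constants are known in branching random walk theory. They are the consistent minimal displacement [15], [16] and Jaffuel's critical barrier [17]. Condition (2) with $\kappa_{\rm det}$ and the use of a moving lower barrier also come from that literature. The Airy zero appears in time-inhomogeneous branching processes [18], [19].

Those results concern trees with independent increments. Our lower bound covers arbitrary decoders, and it covers constraints that hold only in expectation.

## III. Biased $\delta$-Compressors

We begin with the lower bound and then give a scheme that meets it.

### A. Lower Bound

**Theorem 1.** *Suppose codes with profile $f$ exist for infinitely many $d$. Then $f+\varepsilon$ is $\kappa_{\rm ran}$-feasible for every $\varepsilon>0$. If the codes are deterministic, $f+\varepsilon$ is $\kappa_{\rm det}$-feasible.*

The proof is in Appendix A. It shows that the successive updates of a good decoder are nearly orthogonal. After a change of measure, the distortions along a message then form a Gaussian random walk, and confining this walk costs bits.

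### B. Random Gaussian Tree Scheme

Fix depths $0=b_0<\dots<b_n\le B$ and write

$$\sigma_j^2=4^{-b_j/d},\qquad s_j=d(1-\sigma_j^2).$$

Consider a tree in which each node of level $j-1$ has $2^{b_j-b_{j-1}}$ children. Each edge into level $j$ carries an independent $d$-dimensional Brownian segment on $[s_{j-1}/d,s_j/d]$. Concatenating the segments along a root-to-leaf path gives a Brownian motion $c(t)$. The codeword at level $j$ of that path is $v_j=c(s_j/d)/\sqrt d$.

The encoder steers the scalar process

$$Y_s=\sqrt d\Big(\|\sqrt d\,x-c(s/d)\|-\sqrt{d-s}\Big). \tag{3}$$

Let $\mathsf M$ be a law for $(Y_s)_{s\le s_n}$ that is absolutely continuous with respect to standard Wiener measure. Write $\psi_s$ for its density up to time $s$. Call $\mathsf M$ a *guide with margin $G$* if, $\mathsf M$-almost surely,

$$\sup_s|Y_s|\le\sqrt d,\qquad \ln\psi_{s_j}\le Y_{s_j}/\sigma_j+G\quad(0\le j\le n). \tag{4}$$

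Let $\Lambda_x$ be the density of $\mathsf M$ with respect to the law of (3), viewed as a function of the path $c$. A *forest* consists of $M=\lceil d^{50}e^G\rceil$ independent trees.

**Algorithm 1: Random Gaussian Tree Scheme**

**Input:** A unit vector $x$; $d^2$ fixed forests; a $d^{-20}$-net of the sphere, with one forest assigned to each net point.

1. Find the nearest net point $x'$ and take its forest.
2. Draw a path in that forest with probability proportional to $\Lambda_{x'}$. In the deterministic variant, take the first path with $\Lambda_{x'}>0$.

**Output:** A header of $H=\lceil\log_2(d^2M)\rceil+1$ bits naming the tree, followed by the branches of the path.

**Lemma 1.** *Given a guide with margin $G$, the forests can be chosen so that the redundancy at each length $H+b_j$ is at most*

$$G+\mathbb E_{\mathsf M}Y_{s_j}/\sigma_j+O(\ln d). \tag{5}$$

*For the deterministic variant, the expectation is replaced by the essential supremum.*

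*Moreover, there are numbers $\alpha_j\ge\delta_j/2$ such that the randomized variant satisfies, for every unit $x$,*

$$\|\mathbb Ev_j-\alpha_jx\|\le d^{-15},\qquad \mathbb E\|v_j\|^2\le2\alpha_j-\delta_j+d^{-15}, \tag{6}$$

$$\tfrac14\le1-\delta_j\le\sigma_j^2\exp\!\Big(\tfrac2d\big(\mathbb E_{\mathsf M}Y_{s_j}/\sigma_j+1\big)\Big). \tag{7}$$

**Theorem 2.** *Let $\varepsilon>0$ and let $d$ be large. If $f$ is $\kappa_{\rm det}$-feasible, there is a deterministic code with profile $f+\varepsilon$. If $f$ is $\kappa_{\rm ran}$-feasible, there is a randomized code with profile $f+\varepsilon$.*

The proofs are in Appendices B and C.

### C. The Optimal Constants

**Corollary 1.** *Let $\kappa$ be the constant of the class.*

1. *The least redundancy attainable simultaneously at all lengths is $(1+o(1))(3\kappa k)^{1/3}$.*
2. *For $c\ge0$, redundancy $c(2b\ln2)^{1/3}+o(N)$ at all lengths $b$ is attainable if and only if $c\ge c_*:=\frac32(6\kappa)^{1/3}$.*

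*Proof.* By Theorems 1 and 2 it suffices to examine (2). Write $J(t)=\kappa\int_0^tw^{-2}$.

If the constant $c$ is feasible, then $J'\ge\kappa/(c-J)^2$. Thus $(c-J)^3$ decreases at rate at least $3\kappa$, which forces $c^3>3\kappa$. Conversely, if $c^3>3\kappa$, take $w(t)=(c^3-3\kappa t)^{1/3}$.

For the second claim, $w(t)=(6\kappa(t+\eta))^{1/3}$ with small $\eta>0$ shows that $c_*t^{1/3}+\varepsilon$ is feasible. Conversely, suppose $ct^{1/3}+\varepsilon$ is feasible. The AM–GM inequality gives $\kappa/w^2+w/(3t)\ge c_*t^{-2/3}/3$. Since $w\le ct^{1/3}+\varepsilon-J$, we obtain

$$\big(t^{-1/3}(J-\varepsilon)\big)'\ge\frac{c_*-c}{3t}.$$

Integrating over $[\varepsilon^3,1]$ gives $c+1\ge(c_*-c)\ln(1/\varepsilon)$. Now let $\varepsilon\to0$. ∎

**Remark 1.** Rescaling $w$ shows that $f$ is $\kappa_{\rm det}$-feasible exactly when $\big(4a^3/(27\pi^2)\big)^{1/3}f\approx0.5768f$ is $\kappa_{\rm ran}$-feasible.

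## IV. Unbiased $\omega$-Compressors

### A. Lower Bound

Multiplying each $\mathcal Q_b$ by its value of $\delta$ turns an unbiased code into a randomized biased code with the same redundancy. So Theorem 1 applies with $\kappa_{\rm ran}$.

### B. Unbiased Random Gaussian Tree Scheme

By (6), rescaled codewords are almost unbiased. We remove the remaining bias with rare escape messages, placed in unused header values.

**Lemma 2.** *The bound (5) is also attained by an unbiased code with the same header length.*

*Proof.* By (7), it suffices to attain the parameters $\delta_j'$ defined by $1-\delta'_j=(1-\delta_j)e^{2/d}$. Consider only the levels with $\delta'_j>0$. At these levels,

$$\delta_j>\frac1d,\qquad \alpha_j>\frac1{2d},\qquad \frac1{\delta_j'}\ge\frac1{\delta_j}+\frac1{2d}.$$

Put $\eta=d^{-4}$ and $\beta_j=x-\mathbb Ev_j/\alpha_j$. By (6), $\sum_j\|\beta_j\|_1\le\eta$. Encode as follows.

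- With probability $1-\eta$, run Algorithm 1. At level $j$ the decoder outputs $v_j/((1-\eta)\alpha_j)$.
- With probability $|\beta_{j,i}|$, send the header $(j,i,\operatorname{sign}\beta_{j,i})$. The decoder outputs the signed $i$-th coordinate vector at level $j$, and zero at all other levels.
- With the remaining probability, send a header that always decodes to zero.

The mean at level $j$ is exactly $x$. The second moment is at most

$$\frac{2\alpha_j-\delta_j+d^{-15}}{(1-\eta)\alpha_j^2}+\eta\le\frac1{\delta_j}+O(d^{-3})\le\frac1{\delta_j'},$$

where we used $(2\alpha-\delta)\delta\le\alpha^2$. ∎

**Theorem 3.** *If $f$ is $\kappa_{\rm ran}$-feasible and $\varepsilon>0$, unbiased codes with profile $f+\varepsilon$ exist for all large $d$. Hence Corollary 1 holds for unbiased codes with $\kappa=\kappa_{\rm ran}$.*

*Proof.* Apply Lemma 2 to the guide constructed in Appendix C. ∎

## V. Few Distortion Levels

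**Theorem 4.** *Suppose the code is decoded only at the lengths $\lfloor jB/L\rfloor$, $1\le j\le L$. Assume $L=o(N)$ and $\ln d=o\big(L\ln(k/L^3)\big)$. In each of the three classes, the least redundancy attainable at all these lengths is*

$$(1+o(1))\,\frac L2\ln\frac{k}{L^3}.$$

The proof is in Appendix D.

## VI. Conclusion

The optimal rates of biased and unbiased compression can be attained at all high distortion levels by one message, and condition (2) describes the exact second-order cost. Like the Gaussian codebook of [1], our scheme is not computationally efficient. We have not determined the constant when $L$ is comparable to $B^{1/3}$, or the region when $B$ is proportional to $d$.

## Appendix A. Proof of Theorem 1

### A. Change of measure

At lengths where nothing is required, including length zero, replace all codewords by zero. Project the other codewords onto the unit ball, which cannot increase the error. Let $c_u$ be $\sqrt d$ times the codeword of the string $u$.

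Let $X$ be a standard Gaussian vector conditioned on $d\le\|X\|^2\le d+1$. This event has probability at least $1/d$ for large $d$. We encode $X/\|X\|$.

For a string $u$ of length $b$, put $\sigma^2=4^{-b/d}$ and define the affine function

$$Z_u(X)=\tfrac12\big(d-2\langle X,c_u\rangle+\|c_u\|^2-d\sigma^2\big).$$

On the shell it is within $1/2$ of $\frac12\big(\|\sqrt dX/\|X\|-c_u\|^2-d\sigma^2\big)$. In particular $Z_u\ge-d$. If the redundancy at length $b$ is at most $\rho$, where $0\le\rho=O(\sqrt k)$, then the transmitted prefix $u$ satisfies

$$\mathbb EZ_u\le\tfrac d2\sigma^2(e^{2\rho/d}-1)+\tfrac12\le\rho+1. \tag{8}$$

For a deterministic code, (8) holds without the expectation.

Let $\gamma_u$ be the density of $\mathcal N(c_u,\sigma^2I)$, and let $\ell=6\ln d$.

**Lemma 3.** *Suppose $F_u\ge0$ and $\int F_u\gamma_u\le1$ for every $u$ of length $b$. With probability at least $1-d^{-4}$, all these $u$ satisfy*

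$$Z_u(X)\ge\sigma^2\ln F_u(X)-\ell.$$

*Proof.* On the shell, the ratio of the standard Gaussian density to $\gamma_u$ is

$$2^{-b}\exp\Big(\frac{\|X-c_u\|^2}{2\sigma^2}-\frac{\|X\|^2}2\Big)\le e\,2^{-b}e^{Z_u/\sigma^2}.$$

Where the claim fails for $u$, we have $e^{Z_u/\sigma^2}\le d^{-6}F_u$. So it fails for $u$ with probability at most $d\cdot e2^{-b}d^{-6}$. Sum over the $2^b$ strings. ∎

### B. Good decoders have nearly orthogonal updates

Fix checkpoints $0=b_0<b_1<\cdots$. Along a given string, write $c_j,Z_j,\sigma_j$ for the quantities at length $b_j$. Let $\Pi_j$ be the orthogonal projection onto the span of $c_1,\dots,c_j$, so that $Z_j$ depends only on $\Pi_jX$. Put

$$D_j=c_j-c_{j-1},\qquad h_j=d(\sigma_{j-1}^2-\sigma_j^2)=(1+o(1))\,2(b_j-b_{j-1})\ln2.$$

Given a threshold $\bar z$, call step $j$ *regular* if

$$\|\Pi_{j-1}D_j\|\le7\sqrt{\bar z},\qquad \big|\|D_j\|-\sqrt{h_j}\big|\le7\sqrt{\bar z}.$$

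Regularity depends on the string but not on $X$.

**Lemma 4.** *Suppose $\bar z\ge\ell+j$. With probability at least $1-4d^{-4}$, step $j$ is regular for every string with $Z_{j-1},Z_j\le\bar z$.*

*Proof.* Let $r_i=\Pi_i(X-c_i)$. For $i=j-1,j$, apply Lemma 3 with $F=1$ and with $F=2^{-i}\exp(\|r_i\|^2/(4\sigma_i^2))$. This gives $Z_i\ge-\ell$ and $\|r_i\|^2\le4(Z_i+\ell+i)\le8\bar z$. Direct expansion shows

$$\Pi_{j-1}D_j=r_{j-1}-\Pi_{j-1}r_j,\qquad \|D_j+r_j\|^2=h_j+2(Z_{j-1}-Z_j)+\|r_j\|^2.$$

The first identity gives $\|\Pi_{j-1}D_j\|\le2\sqrt{8\bar z}$. The second gives $\big|\|D_j\|-\sqrt{h_j}\big|\le\sqrt{12\bar z}+\sqrt{8\bar z}$. ∎

Now fix $A$. Suppose steps $p+1,\dots,p+A$ of a string $u$ are regular, with $h_j=(1+o(1))h$ and $\bar z=o(h)$. Under $\gamma_u$, given $\Pi_pX$, the increments $Z_j-Z_{j-1}$ of these steps are jointly Gaussian. Their covariance is $\sigma^2$ times the Gram matrix of the vectors $(I-\Pi_p)D_j$.

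Regularity gives $\|\Pi_pD_j\|=o(\sqrt h)$, and $\langle D_i,D_j\rangle=\langle D_i,\Pi_{j-1}D_j\rangle=o(h)$ for $i<j$. Since $\sigma^2=1-o(1)$, we have, uniformly,

$$\operatorname{Cov}\big((Z_j-Z_{j-1})_{p<j\le p+A}\mid\Pi_pX\big)=h\,(I+o(1)). \tag{9}$$

We have no control over the conditional means. The next lemma needs none.

### C. The cost of confining a walk

In the deterministic case, let $V=0$ on $[0,1]$. In the randomized case, let $V(y)=y$ on $[0,\infty)$. In both cases let $V=\infty$ elsewhere. Define

$$\lambda=\inf\Big\{\tfrac12\|\zeta'\|_2^2+\int V\zeta^2:\ \zeta\in H^1(\mathbb R),\ \|\zeta\|_2=1\Big\}.$$

The ground states are proportional to $\sin\pi y$ and $\operatorname{Ai}(2^{1/3}y-a)$. Hence $\lambda=\pi^2/2$ and $\lambda=2^{-1/3}a$, respectively.

**Lemma 5.** *For $0<\lambda'<\lambda$ there is $\tau>0$ with the following property. Let $S_j$ be a random walk with $\mathcal N(0,\tau)$ steps. For all large $A$ and all real $g_1,\dots,g_A$,*

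$$\mathbb E\exp\Big(-\tau\sum_{j=1}^AV(S_j+g_j)\Big)\le\tfrac12e^{-\lambda'A\tau}.$$

*Proof.* Put $\chi=e^{-\tau V}$ and $V_\tau=(1-\chi)/\tau$. Define $\lambda_\tau\le\lambda$ as above, with $V_\tau$ in place of $V$.

We first show that $\lambda_\tau\to\lambda$ as $\tau\downarrow0$. Near-minimizers are bounded in $H^1$. They are also tight in $L^2$, because $V_\tau\ge(1-e^{-\tau R})/\tau$ outside $[-R,R]$ for $R\ge1$. A subsequence therefore converges in $L^2$ and weakly in $H^1$. Since $V_\tau\uparrow V$, lower semicontinuity and monotone convergence give $\lambda\le\liminf\lambda_\tau$. Fix $\tau$ with $\ln(1+\tau\lambda_\tau)>\tau\lambda'$.

Let $P_t$ denote convolution with $\mathcal N(0,t)$, and let $\zeta=P_{\tau/2}\varphi$. Plancherel's identity gives $\|\varphi\|_2^2\ge\|\zeta\|_2^2+\frac\tau2\|\zeta'\|_2^2$. Consequently,

$$\int\chi\zeta^2=\|\zeta\|_2^2-\tau\int V_\tau\zeta^2\le\|\varphi\|_2^2-\tau\lambda_\tau\|\zeta\|_2^2\le\|\varphi\|_2^2-\tau\lambda_\tau\int\chi\zeta^2.$$

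Thus $\|\sqrt\chi P_{\tau/2}\|^2\le(1+\tau\lambda_\tau)^{-1}$. For any translation $\mathcal T$, the operator $\sqrt\chi P_{\tau/2}\mathcal TP_{\tau/2}\sqrt\chi$ then has norm at most $(1+\tau\lambda_\tau)^{-1}$.

By the Markov property, the expectation in the lemma is obtained by applying $A-1$ such operators to $\sqrt\chi\in L^2$ and pairing the result with $\sqrt\chi$ times a shifted Gaussian density. It is therefore at most $C_\tau(1+\tau\lambda_\tau)^{-(A-1)}$. ∎

### D. The moving barrier

Fix $\varepsilon>0$. In the deterministic case set $\mu=1$ and $\kappa'=\lambda'$. In the randomized case set

$$\mu=\frac{3(A+1)}{2\lambda'A},\qquad \kappa'=\frac{\lambda'}{3\mu^2}.$$

In both cases $\kappa'\to\kappa$ as $\lambda'\to\lambda$ and $A\to\infty$. Fix $\lambda',\tau,A$ as in Lemma 5 with $\kappa'>\kappa-\varepsilon^3$. Put $T=A\tau$ and $\bar z=\sqrt k$.

**Construction.** We choose checkpoints in windows of $A$ steps, together with barriers $K_i$, starting from $K_0=0$. Window $i$ starts at checkpoint $p=iA$. The barrier $K_i$ is a function of the prefix of length $b_p$ and of $\Pi_pX$. Define the nonrandom numbers

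$$t_i=b_p/B,\qquad q_i=f(t_i)+3\varepsilon-\mathbb EK_i/N,\qquad m_i=\mu Nq_i,$$

where the expectation is along the transmitted string.

Each step of window $i$ has $\lceil\tau m_i^2/(2\ln2)\rceil$ bits. We stop when a window no longer fits. For $p\le j\le p+A$ put $y_j=(Z_j-K_i+\varepsilon N)/m_i$, and define

$$K_{i+1}=K_i+\lambda'T-\begin{cases}0&\text{(deterministic case)},\\ \tau\sum_{j=p}^{p+A}(y_j)_+&\text{(randomized case)}.\end{cases}$$

If every step of the window is regular, let

$$\Phi_i=\exp\Big(\lambda'T-\tau\sum_{j=p+1}^{p+A}V(y_j)\Big).$$

Otherwise let $\Phi_i=1$. Write $F_i=\Phi_0\cdots\Phi_{i-1}$.

The *good event* is that all applications of Lemmas 3 and 4 made so far succeed. There are boundedly many per checkpoint, so it has probability at least $1-d^{-2}$. We prove the following by induction on $i$.

- **(a)** $\int F_i\gamma_u\le1$ for every string $u$ of length at least $b_p$.
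- **(b)** On the good event, $\ln F_i\ge K_i$ along the transmitted string.
- **(c)** $\mathbb EK_i\ge0$, and $\varepsilon\le q_{i'}\le\max f+3\varepsilon$ for $i'<i$.

These hold for $i=0$. Assume them for $i$.

**The walk stays above the barrier.** By (c), each earlier window has length of order $N^2$. Hence $i=O(N)$ and $K_i\le i\lambda'T=O(N)$. Apply Lemma 3 to $F_i$ at a checkpoint $j\ge p$. Since $\sigma_j^2=1-o(1)$ and $\ell=o(N)$, on the good event

$$Z_j\ge\sigma_j^2K_i-\ell\ge K_i-\varepsilon N. \tag{10}$$

Off that event $K_i-Z_j\le2d$. Together with (8), this gives

$$0\le\mathbb E(Z_j-K_i+\varepsilon N)_+\le Nf(b_j/B)-\mathbb EK_i+\varepsilon N+2. \tag{11}$$

Taking $j=p$ shows $q_i\ge\varepsilon$, and (c) gives $q_i\le\max f+3\varepsilon$. So window $i$ is well defined and has length of order $N^2$. By uniform continuity of $f$, the right side of (11) is at most $Nq_i$ throughout the window.

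**Proof of (a) for $i+1$.** For a regular window, (9) applies with $h=\tau m_i^2$. Given $\Pi_pX$, the law of $(y_{p+1},\dots,y_{p+A})$ under $\gamma_u$ is therefore within total variation distance $o(1)$ of a shifted walk as in Lemma 5. Since $0\le\Phi_i\le e^{\lambda'T}$, its conditional mean is at most $\frac12+o(1)\le1$. For an irregular window $\Phi_i=1$. Finally, $F_i$ depends on $X$ only through $\Pi_pX$.

**Proof of (b) for $i+1$.** On the good event, (10) gives $y_j\ge0$. We must show that $\ln\Phi_i\ge K_{i+1}-K_i$.

In the deterministic case, (8) gives $y_j\le1$ and $Z_j\le\bar z$. The window is regular by Lemma 4, and $\ln\Phi_i=\lambda'T$.

In the randomized case, the inequality is immediate for a regular window. For an irregular window, Lemma 4 gives $Z_j>\sqrt k$ for some $p\le j\le p+A$. Then $y_j$ is at least of order $k^{1/6}$, so $K_{i+1}-K_i\le0=\ln\Phi_i$.

**Proof of (c) for $i+1$.** In the deterministic case the barrier rises by $\lambda'T$. In the randomized case (11) gives $\mathbb E(y_j)_+\le1/\mu$, so its mean rises by at least

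$$\lambda'T-\tau(A+1)/\mu=\lambda'T/3.$$

This completes the induction.

**Conclusion.** We have $t_{i+1}-t_i=(1+o(1))T\mu^2q_i^2/N$. In both cases, therefore,

$$\frac{\mathbb EK_{i+1}-\mathbb EK_i}N\ge(\kappa'-o(1))\frac{t_{i+1}-t_i}{q_i^2}.$$

Let $w=q_i$ on $[t_i,t_{i+1})$, with the last piece extended to $1$. Every piece has length $o(1)$, and $w\ge\varepsilon$. Summing and using the definition of $q_i$ gives, for large $d$,

$$w(t)+\kappa\int_0^tw^{-2}\le f(t)+3\varepsilon+\frac{\kappa-\kappa'}{\varepsilon^2}+o(1)\le f(t)+5\varepsilon.$$

Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## Appendix B. Proof of Lemma 1

**Bounding the likelihood ratio.** Fix $x$. The process $R_t=\|\sqrt d\,x-c(t)\|$ is a $d$-dimensional Bessel process. On positive paths, its density up to time $t$ with respect to Brownian motion started at $\sqrt d$ is [20]

$$\Big(\frac{R_t}{\sqrt d}\Big)^{(d-1)/2}\exp\Big(-\frac{(d-1)(d-3)}8\int_0^tR^{-2}\Big).$$

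Put $g(t)=\sqrt{d(1-t)}$ and $z=R-g$, so that $Y_s=\sqrt d\,z_{s/d}$. Consider the law under which $z$, and hence $Y$, is a standard Brownian motion. By the Cameron–Martin formula, its log-density with respect to the Bessel law is

$$g'(t)z_t-\int_0^tg''z+\frac12\int_0^tg'^2-\frac{d-1}2\ln\frac{g(t)+z_t}{\sqrt d}+\frac{(d-1)(d-3)}8\int_0^t(g+z)^{-2}.$$

Here $g'=-d/(2g)$ and $g''=-d^2/(4g^3)$. Expand in $z$, for $|z|\le1$ and $t\le1/2$.

- The terms free of $z$ sum to $\big(\frac d8+\frac{d-1}4+\frac{(d-1)(d-3)}{8d}\big)\ln\frac1{1-t}=\frac d2\ln\frac1{1-t}+O(1)$.
- The linear terms under the integrals sum to $(4d-3)z/(4g^3)=O(1)$.
- The linear boundary terms sum to $-d\,z_t/g(t)+O(1)$.
- The Taylor remainders are $O(1)$.

At $t=s_j/d$ the log-density is thus $b_j\ln2-Y_{s_j}/\sigma_j+O(1)$.

Let $\mathsf P_x$ be the law of $c$ reweighted by $\Lambda_x$. Let $\Lambda^{(j)}$ be the conditional expectation of $\Lambda_x$ given the path up to level $j$. The future of $R$ depends on the past of $c$ only through the present value of $R$. Hence $\Lambda^{(j)}$ is $\psi_{s_j}$ times the density just computed, and (4) gives

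$$\Lambda^{(j)}\le C\,2^{b_j}e^G\qquad\mathsf P_x\text{-almost surely}. \tag{12}$$

**Moments under $\mathsf P_x$.** By rotational symmetry, $\mathbb E_{\mathsf P_x}v_j=\alpha_jx$ with $\alpha_j$ independent of $x$. Define $1-\delta_j=\mathbb E_{\mathsf P_x}\|v_j-x\|^2$. Then $\mathbb E_{\mathsf P_x}\|v_j\|^2=2\alpha_j-\delta_j\ge0$. By (3) and (4), almost surely,

$$\frac14\le\|v_j-x\|^2=\Big(\sigma_j+\frac{Y_{s_j}}d\Big)^2\le\sigma_j^2\Big(1+\frac2d\Big(\frac{Y_{s_j}}{\sigma_j}+1\Big)\Big). \tag{13}$$

This proves (7), and it shows that $\|v_j\|\le3$.

**One forest.** Let $\varphi$ be the constant $1$, a coordinate of some $v_j$, or some $\|v_j\|^2$. There are at most $d^3$ such functions. The average of $\Lambda_x\varphi$ over all paths of a random forest has mean $\mathbb E_{\mathsf P_x}\varphi$.

Paths in different trees are independent. The pairs of paths whose last common node is at level $j$ form at most a fraction $1/(M2^{b_j})$ of all pairs. By conditional independence and (12), each such pair has covariance at most

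$$81\,\mathbb E(\Lambda^{(j)})^2=81\,\mathbb E_{\mathsf P_x}\Lambda^{(j)}\le81C2^{b_j}e^G.$$

The average therefore has variance at most $81C(n+1)e^G/M\le d^{-48}$. By Chebyshev's inequality, with probability at least $1/2$ all the averages are within $d^{-20}$ of their means. In that case call the forest *good for $x$*.

**All inputs.** Take a $d^{-20}$-net of size at most $(3d^{20})^d$. Since $(3d^{20})^d2^{-d^2}<1$, some choice of $d^2$ forests contains a good forest for every net point. We may also require that every path of positive weight satisfies (13) and the almost sure upper bounds on the $Y_{s_j}$, because exceptions have probability zero.

Dividing by the average of $\Lambda_{x'}$ and passing from $x'$ to $x$ gives (6). It follows that $\mathbb E\|v_j-x\|^2\le1-\delta_j+3d^{-15}$. Since $H\ln2=G+O(\ln d)$, substituting (7) into (1) gives (5).

For the deterministic variant, a good forest has a path of positive weight. Apply (13) to that path. ∎

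## Appendix C. Proof of Theorem 2

In (2), replacing $w$ by the larger function $f-\kappa\int_0^tw^{-2}$ preserves the inequality and makes $w$ continuous. By approximation, we can choose a positive $C^1$ function $w$ and a number $\eta>0$ with

$$(1+\eta)w(t)+(\kappa+\eta)\int_0^tw^{-2}\le f(t)+\varepsilon/2. \tag{14}$$

**A stationary density.** We choose $\phi$ on an interval $[0,D]$ such that $\int\phi^2=1$ and $\mathcal I:=\frac12\int\phi'^2\le\kappa+\eta$.

In the deterministic case take $D=1$ and $\phi(y)=\sqrt2\sin\pi y$.

In the randomized case, take the normalized Dirichlet ground state of $-\frac12\partial_y^2+y$ on a long interval $[0,D']$. Its eigenvalue is $\lambda_{D'}=\mathcal I+\bar y$, where $\bar y=\int y\phi^2$. As $D'\to\infty$, it tends to $2^{-1/3}a$. By AM–GM,

$$\mathcal I\bar y^2\le\tfrac4{27}\lambda_{D'}^3\longrightarrow\kappa_{\rm ran}.$$

The product $\mathcal I\bar y^2$ is invariant under dilation. Dilate so that $\bar y=1$.

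In both cases $\phi$ is smooth, positive in the interior, and vanishes linearly at the endpoints. By standard one-dimensional diffusion theory [21], the process

$$d\Xi_\theta=(\phi'/\phi)(\Xi_\theta)\,d\theta+dW_\theta$$

stays in $(0,D)$ and has invariant density $\phi^2$. From any starting point, time averages of integrable functions converge almost surely to their stationary means.

Start $\Xi$ at a point $\xi_0\in(0,1)$ with $\int_{\xi_0}^D\phi^2\ge1/(1+\eta)$. Two copies that coalesce on meeting remain ordered, so $\mathbb E\Xi_\theta$ is increasing in the starting point. Comparison with the stationary process gives $\mathbb E\Xi_\theta\le1+\eta$ for all $\theta$ in the randomized case. In the deterministic case $\Xi_\theta\le1$ always.

**The guide.** Use all depths $b_j=j$, for $0\le j\le B$. Note that $s_B\le k$. Put

$$m(s)=Nw(s/k),\qquad \theta(s)=\int_0^sm^{-2}=N\int_0^{s/k}w^{-2},$$

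$$Y_s=\mathcal I\theta(s)+m(s)\Xi_{\theta(s)}-m(0)\xi_0.$$

Then $Y_0=0$ and $|Y|=O(N)$. Also $dY=(u_1+u_2)\,ds+d\widetilde W$ for a standard Brownian motion $\widetilde W$, where

$$u_1=\frac{(\phi'/\phi)(\Xi_{\theta(s)})}{m(s)},\qquad u_2=\frac{\mathcal I}{m(s)^2}+m'(s)\Xi_{\theta(s)}=O(N^{-2}).$$

By the ergodic theorem, $\int_0^su_1^2=2\mathcal I\theta(s)+o(N)$ in probability, uniformly in $s$. Moreover $\int_0^su_2^2=O(1/N)$.

The drift is a function of $(s,Y_s)$ and is almost surely square integrable. By Girsanov's theorem for such processes [22], the law of $Y$ is absolutely continuous with respect to Wiener measure, and

$$\ln\psi_s=\int_0^s(u_1+u_2)\,d\widetilde W+\frac12\int_0^s(u_1+u_2)^2.$$

The stochastic integral has quadratic variation $O(N)$ in probability, so its supremum is $o(N)$ in probability. Hence, on an event of probability $1-o(1)$,

$$\ln\psi_s\le\mathcal I\theta(s)+o(N)\le Y_s+m(0)\xi_0+o(N)\qquad\text{for all }s.$$

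Let $\mathsf M$ be the law of $Y$ conditioned on this event. Conditioning at most doubles each $\psi_s$, and it changes each $\mathbb EY_s$ by $o(N)$. Since $Y_{s_j}/\sigma_j=Y_{s_j}+o(N)$, the law $\mathsf M$ is a guide with margin $G=m(0)\xi_0+o(N)$.

**The redundancy.** By Lemma 1, the redundancy at length $H+j$ is at most

$$\mathcal I\theta(s_j)+(1+\eta)m(s_j)+o(N).$$

Both $s_j/k$ and $(H+j)/B$ equal $j/B+o(1)$. By (14), this bound is at most $N\big(f((H+j)/B)+\varepsilon\big)$ whenever $H+j\le B$.

At a length $b<H$ nothing is required, because $b\ln2\le Nw(0)+o(N)\le N(f(b/B)+\varepsilon)$. Truncating the message to $B$ bits completes the proof. ∎

## Appendix D. Proof of Theorem 4

Put $h=k/L$ and $\Theta=\sqrt h/L\to\infty$. The claimed redundancy is $(1+o(1))L\ln\Theta$, which is $o(\sqrt h)$.

**Upper bound.** Set $G=L\ln(6\Theta)$, which determines $H$. Use the depths $b_j=\lfloor jB/L\rfloor-H$ for $j\ge1$, so that $s_j-s_{j-1}=(1+o(1))h$.

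Let $Y_{s_1},\dots,Y_{s_L}$ be independent and uniform on $[0,L]$. Join these values, starting from $Y_0=0$, by Brownian bridges. Each step multiplies the density with respect to Wiener measure by at most $(1+o(1))\sqrt{2\pi h}/L\le3\Theta$.

By the tail bound for a Brownian bridge, $\sup|Y|>\sqrt d$ has probability at most $2Le^{-d/(3h)}=o(1)$. Conditioning on the complement gives a guide with margin $G$. Lemmas 1 and 2 then give redundancy $L\ln\Theta+O(L+\ln d)$ in all three classes.

**Lower bound.** It suffices to treat randomized biased codes with redundancy $0\le\rho\le L\ln\Theta$. Use the setting of Appendix A with the $L$ given lengths as checkpoints. Fix $\eta\in(0,1)$ and take $\bar z=L\ln\Theta/\eta$.

By (8) and Lemma 3 with $F=1$, we have $\mathbb E(Z_j)_+\le2L\ln\Theta$. Thus $\Pr(Z_j>\bar z)\le2\eta$. Let $I_j$ be the indicator that step $j$ is regular and $|Z_j|\le\bar z$. By Lemmas 3 and 4, along the transmitted string,

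$$\mathbb EI_j\ge1-4\eta-o(1).$$

Now apply (9) with $A=1$. Under any $\gamma_u$ with $u$ of full length, the conditional probability of $I_j=1$ given $\Pi_{j-1}X$ is at most

$$p_0:=\frac{\bar z}{\sqrt h}=\frac{\ln\Theta}{\eta\Theta}.$$

Hence $F=\prod_{j=1}^L\frac12(1+I_j/p_0)$ has mean at most $1$ under $\gamma_u$. By Lemma 3, outside an event of probability $d^{-4}$,

$$Z_L\ge\sigma_L^2\Big(\ln(1/p_0)\sum_jI_j-L\ln2\Big)-\ell.$$

Both sides are $O(d)$ in absolute value, so the exceptional event contributes $o(1)$ to their expectations. Since $\ln(1/p_0)=(1-o(1))\ln\Theta$, inequality (8) gives

$$\rho\ge(1-4\eta-o(1))L\ln\Theta.$$

Letting $\eta\to0$ completes the proof. ∎
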